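\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\Sin}{\bS_{\rm in}}
\newcommand{\Sout}{\bS_{\rm out}}
\newcommand{\oP}{o_{\rm P}(1)}
\newcommand{\slimTik}{\texttt{slimTik}}
\newcommand{\wTik}{\texttt{wTik}}
\DeclareMathOperator{\tr}{tr}

\title{What a Window of Stored Blocks Can Gain in Limited-Memory Sampled Tikhonov Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sampled Tikhonov method of Slagel, Chung, Chung, Kozak and Tenorio reaches the regularized solution in one epoch, but it needs an $n\times n$ matrix. Its limited-memory variant \slimTik{} keeps a window consisting of the current block of data and the $r$ previous ones. We ask how accurate any method can be if it keeps such a window, computes on it without restriction, and stores $n^{1+o(1)}$ further bits. We consider Tikhonov problems in standard form, with a fixed number $M$ of blocks and a fixed number of iterations, as $n\to\infty$. For independently and uniformly rotated blocks of bounded norm and a deterministic data vector, we determine the smallest attainable value of the Tikhonov functional for every sampling order and every $r$. It is attained by a variant of \slimTik{} that stores $M$ vectors and knows the order in advance. For cyclic sampling of identically distributed blocks of this kind, with $r\le M-2$, the window multiplies the optimal exponential rate by a factor between $\frac{M-1}{M-r-1}$ and $\frac{M(M-1)}{(M-r)(M-r-1)}$, and both ends are sharp. For cyclic sampling of worst-case problems, Chebyshev iteration with one step per $M-r-1$ blocks read is optimal up to a factor of four in the error. Because consecutive windows overlap, the lower bounds are proved in the number-on-the-forehead model of communication.
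\end{abstract}

\section{Introduction}\label{sec:intro}
When the data of an inverse problem cannot be held all at once, a solver has to decide what to remember. We study this decision for the Tikhonov problem
\begin{equation}\label{eq:tik}
 \min_{x\in\R^n} f(x)=\|Ax-b\|^2+\lambda\|x\|^2,\qquad \lambda>0,
\end{equation}
with solution $x(\lambda)$. The rows of $A$ and $b$ are divided into $M$ blocks $A_i\in\R^{\ell\times n}$ and $b_i\in\R^\ell$, and block $\tau(k)$ is read at iteration $k$. Norms are Euclidean or spectral, and we write $G_i=A_i^\top A_i$.

Slagel et al.\ \cite{slagel} showed that their sampled Tikhonov method, which accumulates all the matrices $G_{\tau(k)}$, returns $x(\lambda)$ after one sweep through the blocks. For large $n$ they proposed \slimTik,
\begin{equation}\label{eq:slim}
\begin{gathered}
 x_k=x_{k-1}-B_k\big(A_{\tau(k)}^\top(A_{\tau(k)}x_{k-1}-b_{\tau(k)})+\Lambda_kx_{k-1}\big),\\
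 B_k=\Big(\sum_{j=1}^k\Lambda_j I+\sum_{j=\max(1,k-r)}^{k}G_{\tau(j)}\Big)^{-1},
\end{gathered}
\end{equation}
where $r$ is the memory parameter and the $\Lambda_k$ update the regularization parameter. In their experiments, keeping more blocks generally gave better reconstructions. They left open the analysis of the error at a fixed iteration and the question of which blocks to sample. The convergence theory in their subsequent work \cite{chung} is for $r=0$.

Our aim is to find out how much the stored blocks can contribute, whatever is done with them. We therefore replace \eqref{eq:slim} by an arbitrary computation with comparable storage.

\paragraph{Problem Formulation.}
Let $\W_1,\dots,\W_K$ be nonempty subsets of $\{1,\dots,M\}$, called \emph{windows}. For \slimTik{} they are
\begin{equation}\label{eq:window}
 \W_k=\{\tau(j):\max(1,k-r)\le j\le k\}.
\end{equation}
A \emph{window method with $N\ge1$ bits} starts from a fixed state $\sigma_0$ and computes
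\[
 \sigma_k=F_k\big(\sigma_{k-1},(A_i)_{i\in\W_k}\big)\in\{0,1\}^N\quad(k<K),\qquad
 \hat x=F_K\big(\sigma_{K-1},(A_i)_{i\in\W_K}\big)\in\R^n .
\]
The $F_k$ are arbitrary measurable maps. They may depend on $b$, on $\lambda$, on the whole sequence of windows and on an independent random seed. Neither the blocks in the window nor the workspace used within an iteration count towards $N$.

Let $\nu$ be the largest number of windows that contain any one block. Our lower bounds assume
\begin{equation}\label{eq:memory}
 N=o\big(n^{1+1/\nu}\big).
\end{equation}
We always have $\nu\le K$, and $\nu\le(r+1)j$ for $j$ epochs of cyclic or random cyclic sampling. For fixed $K$, condition \eqref{eq:memory} admits $n^{o(1)}$ vectors with $n^{o(1)}$ bits per entry. At this precision it includes \slimTik{} with any rule for $\Lambda_k$ based on the stored information. It also includes combinations of \slimTik{} with momentum, stored gradients or L-BFGS updates.

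\paragraph{Overview and Outline.}
Our main tool identifies the products of randomly rotated blocks that no window method can approximate. It gives the exact optimum of $f$ for such blocks and, under cyclic sampling, the exact dependence of the optimal rate on $r$. It also gives the optimal worst-case rate for cyclic sampling. The main point is the case $r\ge1$, in which windows overlap.

Section~\ref{sec:main} states these results, relates them to earlier work and gives an example. Section~\ref{sec:concl} discusses their limitations. The proofs are in Appendices~\ref{app:A} and~\ref{app:B}.

\section{Limits of window methods for Tikhonov regularization}\label{sec:main}
A \emph{word} is a sequence $w=(i_1,\dots,i_p)$ of $p\ge1$ block indices in which consecutive letters differ. We write $|w|=p$, and $wi$ for $w$ followed by $i$. The \emph{arrival time} of a word is defined by
\[
 T(\emptyset)=1,\qquad T(wi)=\min\{k:T(w)\le k\le K,\ i\in\W_k\},
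\]
with $\min\emptyset=\infty$. We call $w$ \emph{reachable} if $T(w)\le K$. For example, take cyclic sampling with $M=3$, $r=1$ and $K=4$. The windows are $\{1\},\{1,2\},\{2,3\},\{3,1\}$. Every word in the letters $1$ and $2$ is reachable, but $(3,1,2)$ is not.

Let $S_1,\dots,S_M$ be independent Haar-distributed orthogonal $n\times n$ matrices. A \emph{chain vector} with word $w$ is a vector
\begin{equation}\label{eq:chain}
 v=X_p\cdots X_2\,S_{i_1}^\top u,\qquad X_t=S_{i_t}^\top C_tS_{i_t},\qquad \tr C_t=0,
\end{equation}
where $u\in\R^n$ and $C_t\in\R^{n\times n}$ are deterministic. If $w$ is reachable, then $v$ can be computed with one stored vector, by applying each factor when its block is available. Otherwise no method can even find a direction correlated with $v$.

\begin{theorem}\label{thm:chain}
Consider a window method with $N$ bits that sees $(S_i)_{i\in\W_k}$ at iteration $k$ and returns $\hat x$ with $\|\hat x\|\le1$. Let $v$ be a chain vector with $\|u\|\le1$ and $\|C_t\|\le1$ whose word has length $p$ and is not reachable. Then, for an absolute constant $C$,
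\[
 \E\,|\hat x^\top v|\le C\,p\sqrt{p+K}\,\Big(\frac{N^{\nu/(\nu+1)}}{n}\Big)^{1/2}.
\]
\end{theorem}

For fixed $p$ and $K$, the right-hand side tends to zero under \eqref{eq:memory}. The windows are arbitrary. In particular, each may contain all blocks but one.

\subsection{Arbitrary sampling orders}\label{sec:arbitrary}
The blocks in the super-resolution example of \cite{slagel} consist of a transformation of the image followed by a restriction. We consider a random model of the same form,
\begin{equation}\label{eq:model}
 A_i=R_iS_i,\qquad \|R_i\|\le1,\qquad \|b\|\le1,
\end{equation}
where $R_i\in\R^{\ell\times n}$ and $b$ are deterministic and the $S_i$ are as above. The block size and the singular values are otherwise unrestricted and may depend on $n$. For $c>0$ let
\[
 \psi_i(c)=\frac{n}{\tr\,(R_i^\top R_i+cI)^{-1}}-c .
\]
Starting from $\gamma_{i,K+1}=\frac1n\tr(R_i^\top R_i)$, define for $k=K,\dots,1$
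\begin{equation}\label{eq:rec}
 \gamma_{i,k}=\begin{cases}\psi_i(c_{i,k}),& i\in\W_k,\\ \gamma_{i,k+1},& i\notin\W_k,\end{cases}
 \qquad c_{i,k}=\lambda+\sum_{j\ne i}\gamma_{j,k}.
\end{equation}
These scalar equations have a unique nonnegative solution (Lemma~\ref{lem:psi}).

The \emph{window Tikhonov} method (\wTik) stores vectors $y_1,\dots,y_M$, which are initially zero. At iteration $k$ it computes
\begin{equation}\label{eq:wtik}
\begin{aligned}
 x_k&=\Big(\Big(\lambda+\sum_{i\notin\W_k}\gamma_{i,k}\Big)I+\sum_{i\in\W_k}G_i\Big)^{-1}
 \Big(\sum_{i\in\W_k}A_i^\top b_i+\sum_{i\notin\W_k}y_i\Big),\\
 y_i&\leftarrow\gamma_{i,k+1}x_k-A_i^\top(A_ix_k-b_i)\qquad(i\in\W_k).
\end{aligned}
\end{equation}
From now on $x_k$ denotes these iterates. The linear system has the same form as in \slimTik. The difference is that an absent block is represented by its last gradient and by the scalar curvature $\gamma_{i,k}$.

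Set $c_i=c_{i,T(i)}$, with $c_i=\infty$ if block $i$ never appears, and let
\begin{equation}\label{eq:phi}
 \varphi=\sum_{i=1}^M b_i^\top\big(I+c_i^{-1}R_iR_i^\top\big)^{-1}b_i .
\end{equation}
We write $\|x\|_H^2=\|Ax\|^2+\lambda\|x\|^2$, and $\oP$ for a quantity that tends to zero in probability as $n\to\infty$.

\begin{theorem}\label{thm:exact}
Fix $M$, $K$, $\lambda>0$ and the windows, and assume \eqref{eq:model}.
\begin{itemize}
\item[(i)] The \textnormal{\wTik} iterate satisfies $f(x_K)=\varphi+\oP$. This remains true if the stored vectors are rounded to $O(n\log n)$ bits in total.
\item[(ii)] The output of every window method that satisfies \eqref{eq:memory} obeys
\[
 f(\hat x)=\varphi+(1+\oP)\,\|\hat x-x_K\|_H^2+\oP .
\]
\end{itemize}
\end{theorem}

Thus $\varphi$ is the optimal value, and every method that attains it returns asymptotically the same vector as \wTik. The $i$-th term of \eqref{eq:phi} is the minimum of the Tikhonov functional for block $i$ alone, with regularization parameter $c_i$. The other blocks, the sampling order and the memory parameter affect this term only through $c_i$.

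The lower bound extends to windows that are drawn at random or chosen by the method from its state, provided that $N=o(n^{1+1/K})$. There are finitely many possible sequences of windows. We apply (ii) to the method forced to follow each of them and take a union bound. This gives $f(\hat x)\ge\varphi-\oP$, with $\varphi$ evaluated at the sequence that occurred. In this model, therefore, selecting blocks adaptively is no better than using the best fixed order.

\subsection{Cyclic sampling}\label{sec:cyclic}
We now take $\tau(k)\equiv k\pmod M$ and the windows \eqref{eq:window}. If $r\ge M-1$, the window holds the entire problem after one epoch. We therefore assume $0\le r\le M-2$, and we write
\[
 h=M-r-1
\]
for the number of blocks missing from a full window.

\begin{theorem}\label{thm:rate}
In the setting of Theorem~\ref{thm:exact}, use cyclic sampling with $K\ge M$, and let all $R_i=R$, so that all $\psi_i=\psi$. Suppose that the eigenvalue distribution of $R^\top R$ is the same for all $n$ considered and is not a point mass. Let $c_*$ solve $c_*=\lambda+(M-1)\psi(c_*)$, and let $\varphi_*$ be \eqref{eq:phi} with every $c_i$ replaced by $c_*$.
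\begin{itemize}
\item[(i)] We have $f(x(\lambda))=\varphi_*+\oP$ and
\[
 \varphi-\varphi_*\asymp e^{-\omega_rK}\sum_{i=1}^M\|R^\top b_i\|^2,
\]
where $\asymp$ denotes two-sided bounds with positive constants independent of $K$, $n$ and $b$. The rate $\omega_r$ is the unique positive root of
\begin{equation}\label{eq:omega}
 \sum_{j=1}^{h}\big(e^{j\omega_r}-1\big)=\frac1{\psi'(c_*)}-(M-1).
\end{equation}
\item[(ii)] The gain from the window satisfies
\begin{equation}\label{eq:gain}
 \frac{M-1}{M-r-1}\le\frac{\omega_r}{\omega_0}\le\frac{M(M-1)}{(M-r)(M-r-1)},
\end{equation}
and each bound is approached for suitable $R$ and $\lambda$.
\end{itemize}
\end{theorem}

In interpreting $\omega_r$ as a convergence rate, the limit $n\to\infty$ is taken before $K$ grows. The next result drops the model \eqref{eq:model}. It shows that the lower end of \eqref{eq:gain} is also the exact gain in the worst-case rate.

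\begin{theorem}\label{thm:worst}
Fix $M$, $r\le M-2$, $K\ge M$ and $\lambda>0$, and use cyclic sampling. Let
\[
 \kappa=1+\frac1\lambda,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad J=1+\Big\lfloor\frac{K-M}{M-r-1}\Big\rfloor .
\]
\begin{itemize}
\item[(i)] For all $b$ and all $A$ with $\|A\|\le1$, Chebyshev iteration achieves
$\|\hat x-x(\lambda)\|\le2\rho^J\|x(\lambda)\|$ in exact arithmetic. It uses the window and a bounded number of vectors.
\item[(ii)] For $n$ divisible by $4J$ there are random problems with $\|A\|\le1$ on which every window method satisfying \eqref{eq:memory} has
$\|\hat x-x(\lambda)\|\ge\frac12\rho^J\|x(\lambda)\|>0$ with probability tending to one as $n\to\infty$.
\end{itemize}
\end{theorem}

For large $\kappa$ and small $\varepsilon$, the worst-case number of epochs needed for relative error $\varepsilon$ is therefore asymptotic to $\frac12\big(1-\frac{r+1}{M}\big)\sqrt\kappa\,\log(1/\varepsilon)$. Holding $99\%$ of the data does not remove the factor $\sqrt\kappa$.

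\subsection{Connections to lower bounds and message passing methods}
Memory lower bounds for linear regression were proved by Sharan, Sidford and Valiant \cite{ssv}, by Dagan, Kur and Shamir \cite{dks}, and recently in \cite{openai}. They allow more bits than \eqref{eq:memory}, but each row is seen only once and there is no free window. Oracle lower bounds allow repeated access to the data, but only through matrix-vector products \cite{bhsw,dem} or through gradients and proximal maps of single components \cite{ws}. The example in Theorem~\ref{thm:worst} is a randomly rotated version of Nesterov's chain \cite{nesterov}. Dividing its links among the blocks follows \cite{as,ws}.

Overlapping windows cause a specific difficulty. The state can be a joint function of several blocks, so the blocks are dependent once the states are known. This is the number-on-the-forehead model of \cite{cfl}, in which overlap can lead to unexpectedly short protocols \cite{prs}. The closest earlier result to Theorem~\ref{thm:chain} is the pointer jumping bound of Viola and Wigderson \cite{vw}. We borrow their idea of spreading the cost of one message over many continuations of the protocol, and we implement it with conditionally independent copies, as used in information theory \cite{zy}. Our pointers are real vectors, and a matrix may be used at many levels of the chain. We handle this by the conditioning technique for Haar matrices used in \cite{vamp}. Thresholds similar to \eqref{eq:memory} occur in graph streaming \cite{go}. We know of no earlier lower bound for least squares that allows arbitrary computation on overlapping windows over several epochs.

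The quadratic models in \wTik{} resemble those of MISO \cite{mairal}, and the scalar curvatures resemble those of expectation propagation \cite{minka,vamp}, although \eqref{eq:rec} runs backwards in time. When a window contains every block, \eqref{eq:rec} is the subordination system for free additive convolution \cite{bb}. Lemma~\ref{lem:orth} is a form of Voiculescu's asymptotic freeness \cite{voiculescu}.

\subsection{An illustration}\label{sec:illustration}
Let $A$ be square and let $R$ have orthonormal rows, so that $\ell=n/M$. With $\beta=1-1/M$, we find
\[
 \psi(c)=\frac{c}{M(c+\beta)},\qquad c_*^2=\lambda(c_*+\beta),\qquad
 \frac1{\psi'(c_*)}=(M-1)\Big(1+\frac{c_*}{\beta}\Big)^2 .
\]
As $\lambda\to0$ we have $c_*\sim\sqrt{\lambda\beta}$, and \eqref{eq:omega} gives
\begin{equation}\label{eq:small}
 \omega_r\sim\frac{4\sqrt{M(M-1)\lambda}}{(M-r)(M-r-1)} .
\end{equation}
Weakly regularized problems of this kind thus approach the upper end of \eqref{eq:gain}.

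The super-resolution experiment in \cite{slagel} uses $M=30$ and $r=2$. For these values, \eqref{eq:gain} places the gain between $29/27\approx1.07$ and $870/756\approx1.15$, for every admissible $R$ and $\lambda$. A window holding half of the data ($r=14$) gains between $29/15$ and $29/8$.

\section{Conclusions}\label{sec:concl}
For randomly rotated blocks in high dimension, and under \eqref{eq:memory}, the best use of a window is one regularized least-squares solve per iteration, as in \slimTik, combined with one stored vector per block. Under cyclic sampling, the resulting gain in rate for identically distributed blocks is bounded by a constant unless the window holds nearly all of the data. The same is true of the worst-case rate.

Theorems~\ref{thm:exact} and~\ref{thm:rate} do not describe blocks that share their dominant singular vectors, as many discretized integral equations do. A window may be much more useful there. These theorems also take $b$ to be independent of the rotations, and they measure progress on \eqref{eq:tik} and not the distance to a true image. Finally, we do not claim that the exponent in \eqref{eq:memory} is sharp. It is open whether the same limits hold for overlapping windows with any $N=o(n^2)$.

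\appendix
\section{Proof of Theorem~\ref{thm:chain}}\label{app:A}
In this appendix $C$ denotes absolute constants, and $P_E$ is the orthogonal projection onto a subspace $E$. By conditioning on the seed, we may assume that the method is deterministic. Write $v_1=S_{i_1}^\top u$ and $v_t=X_tv_{t-1}$, so that $\|v_t\|\le1$.

If $i_p\in\W_K$, then $p\ge2$ and $(i_1,\dots,i_{p-1})$ is also unreachable. We may then replace $\hat x$ by $X_p^\top\hat x$ and $v_p$ by $v_{p-1}$. Repeating this, we may assume that $i_p\notin\W_K$. Set
\[
 d=\lfloor N^{1/(\nu+1)}\rfloor,\qquad D=2p\,d^\nu,\qquad
 \varepsilon=\sqrt{\frac Dn}+\sqrt{\frac{KN}{dn}} .
\]
Both $d^\nu$ and $N/(2d)$ are at most $N^{\nu/(\nu+1)}$, so it suffices to prove $\E|\hat x^\top v_p|\le Cp\varepsilon$. This is trivial if $D>n/4$, so we assume $D\le n/4$.

\paragraph{Step 1: Replicating the computation.}
For $k=0,\dots,K-1$ we construct a system $\Sigma_k$. It consists of a finite family $\bS$ of random orthogonal matrices, each labelled as a \emph{copy} of one block, and a random \emph{record} $\pi_k$ with finitely many values. The system has $d^k$ \emph{instances} $\alpha\in\{1,\dots,d\}^k$. Each instance uses a prescribed copy $S_i^\alpha$ of every block $i$, and it has a state that is a function of $\pi_k$.

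The system $\Sigma_0$ consists of $S_1,\dots,S_M$, a constant record, and one instance with state $\sigma_0$. Given $\Sigma_{k-1}$, split $\bS=(\Sin,\Sout)$, where $\Sin$ contains all copies of the blocks in $\W_k$. Then proceed as follows.
\begin{enumerate}
\item Apply $F_k$ in every instance. Append the $d^{k-1}$ new states to $\pi_{k-1}$ to form $\pi_k$.
\item Draw $\Sout^1,\dots,\Sout^d$ independently from the conditional law of $\Sout$ given $(\Sin,\pi_{k-1})$. The new family is $(\Sin,\Sout^1,\dots,\Sout^d)$.
\item Give instance $(\alpha,j)$ the new state of $\alpha$ and the copies used by $\alpha$, now taken from $(\Sin,\Sout^j)$.
\end{enumerate}
The record $\pi_k$ is a function of $(\Sin,\pi_{k-1})$. Hence each $(\Sin,\Sout^j,\pi_k)$ has the law of $(\Sin,\Sout,\pi_k)$. By induction, the matrices and the state of every instance of $\Sigma_k$ have the law of $(S_1,\dots,S_M,\sigma_k)$. The number of instances using a given copy of block $i$ is multiplied by $d$ when $i\in\W_k$ and is unchanged otherwise. So it is at most $d^\nu$.

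Let $Q$ be the law under which $\pi_k$ keeps its distribution while all copies are Haar-distributed, independent of each other and independent of $\pi_k$. Let $\Delta_k$ be the relative entropy of the law of $\Sigma_k$ with respect to $Q$. By the chain rule, $\Delta_{k-1}=\Delta'+\Delta''$. Here $\Delta'\ge0$ is the expected relative entropy of $\Sin$ given $\pi_{k-1}$, and $\Delta''\ge0$ is that of $\Sout$ given $(\Sin,\pi_{k-1})$, both with respect to products of Haar measures. Applying the chain rule to $\Sigma_k$ gives
\[
 \Delta_k=\Delta'+I(\Sin;\pi_k\mid\pi_{k-1})+d\Delta''\le d\Delta_{k-1}+d^{k-1}N,
\]
because the conditional mutual information is at most the entropy of the new states. Since $\Delta_0=0$,
\begin{equation}\label{eq:entropy}
 d^{-k}\Delta_k\le KN/d .
\end{equation}

\paragraph{Step 2: A measure of predictability.}
Let $v_t^\alpha$ be the vector $v_t$ of instance $\alpha$, and order the pairs $(t,\alpha)$ lexicographically. The \emph{answer} at $(t,\alpha)$ consists of $v_t^\alpha$ and, if $t\ge2$, the vector $S_{i_t}^\alpha v_{t-1}^\alpha$. Let $\G_t^\alpha$ be the $\sigma$-field generated by $\pi_k$, all copies of the blocks other than $i_t$, and all answers that precede $(t,\alpha)$. In the system $\Sigma_k$, define
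\[
 \eta(k,t)=\sup\ d^{-k}\sum_\alpha\E\,\|P_{E^\alpha}v_t^\alpha\| .
\]
The supremum is over all families in which $E^\alpha$ is a $\G_t^\alpha$-measurable subspace of dimension at most $D$. We call such families \emph{admissible}. In $\Sigma_0$, the vector $v_1$ is rotationally invariant and independent of the other blocks. Therefore
\begin{equation}\label{eq:base}
 \eta(0,1)\le\sqrt{D/n}.
\end{equation}

\paragraph{Step 3: Advancing by one iteration.}
We claim that
\begin{equation}\label{eq:time}
 \eta(k,t)\le\eta(k-1,t)\qquad\text{if } i_t\notin\W_k .
\end{equation}
Fix $j$ and regard $(\Sin,\Sout^j,\pi_{k-1})$ as the system $\Sigma_{k-1}$. By conditional independence, the families $\Sout^{j'}$ with $j'\ne j$ can be realized as a function of $(\Sin,\pi_{k-1})$ and of a random variable $Z$ that is independent of this system. The record $\pi_k$ and all answers in the instances $(\cdot,j')$ are then functions of $(\Sin,\pi_{k-1},Z)$.

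Since $i_t\notin\W_k$, the family $\Sin$ contains no copy of block $i_t$. Also, the instances $(\alpha,j)$ are ordered in the same way as the instances $\alpha$. It follows that $\G_t^{(\alpha,j)}$ is contained in the $\sigma$-field generated by $\G_t^\alpha$ and $Z$. Thus, for each fixed value of $Z$, an admissible family for $\Sigma_k$ yields an admissible family $(E^{(\alpha,j)})_\alpha$ for $\Sigma_{k-1}$. Averaging over $Z$ and $j$ proves \eqref{eq:time}.

\paragraph{Step 4: Advancing by one letter.}
We claim that
\begin{equation}\label{eq:letter}
 \eta(k,t)\le\eta(k,t-1)+C\varepsilon\qquad\text{for } t\ge2 .
\end{equation}
Fix a family $(E^\alpha)$ that is admissible at level $t$. Consider an instance $\alpha$ and write $S=S_{i_t}^\alpha$. Let $U^\alpha$ be the span of the vectors $v_{t'-1}^{\alpha'}$ and $v_{t'}^{\alpha'}$ over all pairs $(t',\alpha')<(t,\alpha)$ whose answer is computed with this same copy $S$. Here $v_0^{\alpha'}=0$. By Step 1, $\dim U^\alpha\le D$.

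The family $(U^\alpha)$ is admissible at level $t-1$. Indeed, $i_{t-1}\ne i_t$, so the pairs in question have either $t'\le t-2$, or $t'=t$ and $\alpha'<\alpha$. In the first case their vectors belong to answers preceding $(t-1,\alpha)$. In the second case $v_{t-1}^{\alpha'}$ belongs to such an answer, and $v_t^{\alpha'}$ is obtained from it using $S$, which is $\G_{t-1}^\alpha$-measurable. It therefore suffices to prove
\begin{equation}\label{eq:xi}
 d^{-k}\sum_\alpha\E\,\xi^\alpha\le C\varepsilon,\qquad\text{where}\quad
 \xi^\alpha=\|P_{E^\alpha}v_t^\alpha\|-\|P_{U^\alpha}v_{t-1}^\alpha\| .
\end{equation}

We first work under $Q$. Given $\G_t^\alpha$, the restriction of $S$ to $U^\alpha$ is known, and $S$ is uniformly distributed among the orthogonal matrices with that restriction. To see this, note that the copies of block $i_t$ are initially independent of each other, of the record and of the other blocks. The answers reveal, one at a time, products of a copy or its transpose with vectors that are already determined. By invariance of Haar measure, each product fixes that copy on at most one further direction and leaves the remaining parts of the copies independent and uniform.

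Write $v_{t-1}^\alpha=P_{U^\alpha}v_{t-1}^\alpha+sa$, where $|s|\le1$ and $a\perp U^\alpha$ is a unit vector, and let $V=SU^\alpha$. Then $g=Sa$ is uniform on the unit sphere of $V^\perp$. Decompose
\[
 C_tg=P_VC_tg+(g^\top C_tg)\,g+g',\qquad g'\perp V,\quad g'\perp g .
\]
Given also $g$, the vector $S^\top g'$ is uniform on the sphere of radius $\|g'\|\le1$ in the orthogonal complement of $U^\alpha$ and $a$. The triangle inequality gives
\[
 \xi^\alpha\le\|P_VC_tg\|+|g^\top C_tg|+\|P_{E^\alpha}S^\top g'\| .
\]
Both spheres lie in spaces of dimension at least $n/2$. Hence the first term has mean at most $\sqrt{2D/n}$, and so does the third given $g$. Since $\tr C_t=0$, we have $|\tr(P_{V^\perp}C_t)|\le D$. So $g^\top C_tg$ has mean at most $2D/n$ in absolute value, and its variance is at most $C/n$.

The first two terms are $2$-Lipschitz functions of $g$, and the third is a $1$-Lipschitz function of $S^\top g'$. A $1$-Lipschitz function $Y$ of a uniform unit vector in $\R^m$ satisfies $\E e^{\theta(Y-\E Y)}\le e^{C\theta^2/m}$ \cite{ledoux}. Applying this first to $S^\top g'$ and then to $g$, we obtain for all $\theta>0$
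\[
 \E_Q\big[e^{\theta\xi^\alpha}\mid\G_t^\alpha\big]\le\exp\big(C\theta\sqrt{D/n}+C\theta^2/n\big).
\]
The variable $\xi^\alpha$ is $\G_t^{\alpha'}$-measurable whenever $\alpha'>\alpha$, so these bounds multiply over the instances.

We return to the true law by the entropy inequality $\E Y\le\Delta_k+\log\E_Qe^Y$. Taking $Y=\theta\sum_\alpha\xi^\alpha$ and using \eqref{eq:entropy}, we get
\[
 d^{-k}\sum_\alpha\E\,\xi^\alpha\le\frac{KN}{d\theta}+C\sqrt{\frac Dn}+\frac{C\theta}{n}.
\]
The choice $\theta=\sqrt{nKN/d}$ proves \eqref{eq:xi}.

\paragraph{Step 5: Conclusion.}
For $1\le k\le K$, let $t_k$ be the least $t$ with $T(i_1,\dots,i_t)>k$. It exists because $w$ is unreachable, and it is nondecreasing in $k$. The preceding prefix arrives by time $k$, so $i_{t_k}\notin\W_k$. Starting from \eqref{eq:base}, we apply \eqref{eq:letter} and \eqref{eq:time} along the path
\[
 (0,1)\to(0,t_1)\to(1,t_1)\to(1,t_2)\to\cdots\to(K-1,t_{K-1})\to(K-1,p).
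\]
For $K=1$ the path is simply $(0,1)\to(0,p)$. Inequality \eqref{eq:letter} is used $p-1$ times, so $\eta(K-1,p)\le Cp\varepsilon$.

Finally, let $E^\alpha$ be the span of the output of $F_K$ in instance $\alpha$ of $\Sigma_{K-1}$. This family is admissible at level $p$ because $i_p\notin\W_K$. Every instance has the law of the original computation, so $\E|\hat x^\top v_p|\le\eta(K-1,p)$. \qed

\section{Proofs for Sections~\ref{sec:arbitrary} and~\ref{sec:cyclic}}\label{app:B}

\begin{lemma}\label{lem:psi}
The function $\psi_i$ is concave and nondecreasing, with $0\le\psi_i\le\frac1n\tr G_i\le1$ and $\psi_i(sc)\le s\psi_i(c)$ for $s\ge1$. The matrix $X=(\psi_i(c)I-G_i)(G_i+cI)^{-1}$ satisfies
\begin{equation}\label{eq:X}
 \tr X=0,\qquad G_i(I+X)=\psi_i(c)I-cX,\qquad \tfrac1n\tr X^2=\psi_i'(c)\le\psi_i(c)/c,
\end{equation}
and $\|X\|\le1/c$. The recursion \eqref{eq:rec} has a unique nonnegative solution, and $\lambda\le c_{i,k}\le\lambda+M$.
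\end{lemma}

\begin{proof}
Minimizing $\tr\big(Y(G_i+cI)Y\big)$ over symmetric $Y$ with $\tr Y=n$ shows that
\[
 \psi_i(c)=\min\big\{\tfrac1n\tr\big((I+X)G_i(I+X)+cX^2\big):X=X^\top,\ \tr X=0\big\},
\]
and that the stated $X$ is the minimizer. Thus $\psi_i$ is a minimum of affine functions of $c$ with nonnegative coefficients, and the active one has slope $\frac1n\tr X^2$. Together with the choice $X=0$, this gives the properties of $\psi_i$. The middle identity in \eqref{eq:X} and the norm bound follow from the formula for $X$.

At iteration $k$, let $\mu=\lambda+\sum_{j\notin\W_k}\gamma_{j,k+1}$. The equations to be solved are $c_i=\mu+\sum_{j\in\W_k\setminus\{i\}}\psi_j(c_j)$ for $i\in\W_k$. Brouwer's theorem gives a solution in $[\lambda,\lambda+M]^{\W_k}$. Suppose that $c$ and $c'$ are solutions and $s=\max_ic_i'/c_i>1$. Then $c_i'\le\mu+s(c_i-\mu)<sc_i$ for all $i$, a contradiction. Hence $c'\le c$, and by symmetry $c'=c$.
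\end{proof}

\begin{lemma}\label{lem:orth}
Let $v$ and $v'$ be chain vectors with fixed words $w$ and $w'$, built from $u,C_t$ and $u',C_t'$ whose norms are bounded uniformly in $n$. If $w\ne w'$, then $v^\top v'=\oP$. If $w=w'$, then
\[
 v^\top v'=u^\top u'\prod_{t=2}^{|w|}\tfrac1n\tr(C_t^\top C_t')+\oP .
\]
\end{lemma}

\begin{proof}
Suppose first that the last letters differ, and let $j$ be the first letter of $w'$. Moving the factors $X_t'$ to the other side gives $v^\top v'=(S_j^\top u')^\top v''$, where $v''$ is a chain vector whose word does not end in $j$. This is $\oP$ by Theorem~\ref{thm:chain} with $K=N=1$ and $\W_1=\{j\}$.

Now suppose that the last letters agree. If both words have length one, then $v^\top v'=u^\top u'$. If exactly one has length one, we absorb the last factor of the other vector into it, which leads to the first case. Otherwise, write the product of the two last factors as its normalized trace times $I$ plus a traceless matrix. The traceless part leads to the first case. The multiple of $I$ shortens both words, and induction completes the proof.
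\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Here constants $C$ depend only on $M$, $K$ and $\lambda$. For a given $k$, let $k_i$ be the last iteration up to $k$ whose window contains $i$, with $k_i=0$ if there is none. Set $x_0=0$, $g_{i,0}=0$, and $g_{i,k}=G_ix_k-A_i^\top b_i$ for $k\ge1$. Since $\gamma_{i,k}=\gamma_{i,k_i+1}$ when $i\notin\W_k$, the iteration \eqref{eq:wtik} is equivalent to
\begin{equation}\label{eq:stat}
 \lambda x_k+\sum_{i=1}^M\big(g_{i,k_i}+\gamma_{i,k}(x_k-x_{k_i})\big)=0,\qquad k=1,\dots,K .
\end{equation}
The inverses in \eqref{eq:wtik} have norm at most $1/\lambda$. Hence all $x_k$ and $y_i$ have norm at most $C$. Moreover, errors of size $\delta$ in \eqref{eq:stat} or in the stored vectors change the iterates by at most $C\delta$. In particular, rounding the entries of the $y_i$ to multiples of $1/n$ requires $O(n\log n)$ bits and changes $x_K$ by $O(n^{-1/2})$.

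\emph{Expansion in chain vectors.}
For a reachable word $w$ ending in $i$, put
\[
 c_w=c_{i,T(w)},\qquad X_w=(\gamma_{i,T(w)}I-G_i)(G_i+c_wI)^{-1}.
\]
Since $i\in\W_{T(w)}$, we have $\gamma_{i,T(w)}=\psi_i(c_w)$, so \eqref{eq:X} applies to $X_w$. For reachable words define the chain vectors
\[
 v_{(i)}=(G_i+c_iI)^{-1}A_i^\top b_i,\qquad v_{wj}=X_{wj}v_w .
\]
Block $j$ is absent during iterations $T(w),\dots,T(wj)-1$, so $\gamma_{j,T(wj)}=\gamma_{j,T(w)}$.

By Lemma~\ref{lem:orth}, the $v_w$ are asymptotically orthogonal and $\|v_w\|^2=m_w+\oP$. The deterministic weights are $m_{(i)}=\|v_{(i)}\|^2$ and $m_{wj}=m_w\cdot\frac1n\tr X_{wj}^2$. If $w$ ends in $i$, then \eqref{eq:X} and \eqref{eq:rec} give
\[
 \sum_{j:\ wj\text{ reachable}}c_{wj}m_{wj}\le m_w\sum_{j\ne i}\gamma_{j,T(w)}=(c_w-\lambda)m_w\le\vartheta^2c_wm_w,
\]
where $\vartheta^2=M/(\lambda+M)<1$. Consequently, for every fixed $p$ and every set $\Omega$ of reachable words of length $p$,
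\begin{equation}\label{eq:tail}
 \Big\|\sum_{w\in\Omega}v_w\Big\|\le C\vartheta^p+\oP .
\end{equation}

Let $\Omega_k$ be the set of words with $|w|\le p$ and $T(w)\le k$, and let $\tilde x_k=\sum_{w\in\Omega_k}v_w$. We show that these vectors nearly satisfy \eqref{eq:stat}. Put $a_i(w)=-c_w$ if $w$ ends in $i$, and $a_i(w)=\gamma_{i,T(w)}$ otherwise. By \eqref{eq:rec}, $\sum_ia_i(w)=-\lambda$.

Let $i\in\W_k$. If $T(w)\le k$ and $w$ does not end in $i$, then $T(wi)\le k$ as well. By \eqref{eq:X} and the definition of $v_{(i)}$,
\[
 G_i(v_w+v_{wi})=\gamma_{i,T(w)}v_w-c_{wi}v_{wi},\qquad G_iv_{(i)}-A_i^\top b_i=-c_iv_{(i)} .
\]
The word $(i)$ and the pairs $\{w,wi\}$ with $|w|<p$ account for all of $\Omega_k$, except the words of length $p$ that do not end in $i$. Hence
\begin{equation}\label{eq:present}
 G_i\tilde x_k-A_i^\top b_i=\sum_{w\in\Omega_k}a_i(w)v_w+e_{i,k},
\end{equation}
where $e_{i,k}$ is the sum of $(G_i-\gamma_{i,T(w)}I)v_w$ over those exceptional words. Grouping them by $T(w)$ and using \eqref{eq:tail} gives $\|e_{i,k}\|\le C\vartheta^p+\oP$.

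Next let $i$ be arbitrary. A word with $k_i<T(w)\le k$ cannot end in $i$, and it has $\gamma_{i,T(w)}=\gamma_{i,k}$. Therefore
\begin{equation}\label{eq:absent}
 \gamma_{i,k}(\tilde x_k-\tilde x_{k_i})=\sum_{w\in\Omega_k\setminus\Omega_{k_i}}a_i(w)v_w .
\end{equation}
For each $i$ with $k_i\ge1$, add \eqref{eq:present} at iteration $k_i$ to \eqref{eq:absent}. Then sum over all $i$ and use $\sum_ia_i(w)=-\lambda$. This shows that the $\tilde x_k$ satisfy \eqref{eq:stat} with error $\sum_{i:k_i\ge1}e_{i,k_i}$. Thus
\begin{equation}\label{eq:approx}
 \max_{k\le K}\|x_k-\tilde x_k\|\le C\vartheta^p+\oP .
\end{equation}

\emph{The final gradient.}
Let $z=(A^\top A+\lambda I)x_K-A^\top b$. Subtracting \eqref{eq:stat} with $k=K$, we obtain
\[
 z=\sum_{i\notin\W_K}(G_i-\gamma_{i,K+1}I)(x_K-x_{k_i})-\sum_{i:\,k_i=0}A_i^\top b_i .
\]
The matrices $G_i-\gamma_{i,K+1}I$ are traceless. If $T(w)>k_i$, then $wi$ is unreachable, and if $k_i=0$, then $(i)$ is unreachable. By \eqref{eq:approx}, $z$ is therefore within $C\vartheta^p+\oP$ of a finite sum of chain vectors with unreachable words.

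We apply Theorem~\ref{thm:chain} to $\hat x/\max(1,\|\hat x\|)$ and each of these chain vectors. We apply Lemma~\ref{lem:orth} to their inner products with $\tilde x_K$, and to $(A_i^\top b_i)^\top\tilde x_K$. Letting first $n$ and then $p$ tend to infinity gives
\[
 \hat x^\top z=(1+\|\hat x\|)\,\oP,\qquad x_K^\top z=\oP,\qquad
 b^\top Ax_K=\sum_{i:\,T(i)\le K}b_i^\top A_iv_{(i)}+\oP .
\]
Now $f(x_K)=\|b\|^2-b^\top Ax_K+x_K^\top z$, and $\|b_i\|^2-b_i^\top A_iv_{(i)}$ is the $i$-th term of \eqref{eq:phi}. This proves (i). Part (ii) follows from the identity
\[
 f(\hat x)=f(x_K)+2z^\top(\hat x-x_K)+\|\hat x-x_K\|_H^2
\]
and the bound $1+\|\hat x\|\le C(1+\|\hat x-x_K\|_H^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(i) Apply Theorem~\ref{thm:exact} with a single window containing all blocks. Then $x_1=x(\lambda)$, and by uniqueness in Lemma~\ref{lem:psi} all $c_i$ equal $c_*$. Hence $f(x(\lambda))=\varphi_*+\oP$.

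Put $\gamma_*=\psi(c_*)$ and $\chi=\psi'(c_*)$. Since $R^\top R$ is not a multiple of $I$, \eqref{eq:X} gives $\psi'>0$, and so $\gamma_*<\frac1n\tr(R^\top R)$. It also gives $(M-1)\chi\le(c_*-\lambda)/c_*<1$. Thus \eqref{eq:omega} has a unique positive root.

By uniqueness, all blocks in $\W_k$ have the same parameters, which we call $\gamma(k)$ and $c(k)$. Set $\gamma(k)=\frac1n\tr(R^\top R)$ for $k>K$. For $r<k\le K$, the missing blocks return after $1,\dots,h$ iterations, so
\[
 c(k)-\lambda-r\psi(c(k))=\sum_{j=1}^h\gamma(k+j),\qquad\gamma(k)=\psi(c(k)).
\]
The function $c-\lambda-r\psi(c)$ is convex, is negative near $0$, and equals $h\gamma_*$ at $c_*$. It is therefore at most $h\gamma_*$ on $(0,c_*]$. Backward induction now gives $c(k)>c_*$ and $\delta_k:=\gamma(k)-\gamma_*>0$.

Let $\chi_k=\delta_k/(c(k)-c_*)$. By concavity, $\psi'(\lambda+M)\le\chi_k\le\chi$. By smoothness, $\chi-\chi_k=O(\delta_k)$. Subtracting the equation for $c_*$ yields
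\begin{equation}\label{eq:delta}
 \delta_k=\frac{\chi_k}{1-r\chi_k}\sum_{j=1}^h\delta_{k+j}
 =\theta_k\,\frac{\chi}{1-r\chi}\sum_{j=1}^h\delta_{k+j},\qquad e^{-C\delta_k}\le\theta_k\le1,
\end{equation}
where $C$ is now independent of $K$.

Equation \eqref{eq:omega} says that $\frac{\chi}{1-r\chi}\sum_{j=1}^he^{j\omega_r}=1$. Hence $u_k=\delta_ke^{\omega_r(K-k)}$ equals $\theta_k$ times a convex combination of $u_{k+1},\dots,u_{k+h}$. The terminal values $u_{K+1},\dots,u_{K+h}$ are positive and independent of $K$, so the $u_k$ are bounded above. Then $\sum_{r<k\le K}\delta_k$ is bounded, so $\prod_k\theta_k$ is bounded below, and hence so are the $u_k$.

For $k\le r$, the first equality in \eqref{eq:delta} holds with $(r,h)$ replaced by $(k-1,M-k)$. These $r$ steps affect only the constants. It follows that $c(k)-c_*\asymp e^{-\omega_rK}$ for $k\le M$. Finally, $c_i=c(i)$, and the derivative of the $i$-th term of \eqref{eq:phi} with respect to $c$ is
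$\|(R^\top R+cI)^{-1}R^\top b_i\|^2\asymp\|R^\top b_i\|^2$ on $[\lambda,\lambda+M]$. This proves (i).

(ii) The right-hand side of \eqref{eq:omega} does not depend on $r$, so
\[
 \sum_{j=1}^h(e^{j\omega_r}-1)=\sum_{j=1}^{M-1}(e^{j\omega_0}-1).
\]
For $j\le h$ we have $j(M-1)/h\le j+r$. Replacing $\omega_r$ by $(M-1)\omega_0/h$ therefore makes the left-hand side at most the right-hand side. This proves the lower bound.

For the upper bound, let $s=M(M-1)/(h(h+1))\ge1$. Consider the sequences $s\max(h+1-j,0)$ and $M-j$ for $j=1,\dots,M-1$. They are nonincreasing and have the same sum. Their difference is nonincreasing for $j\le h$ and negative for $j>h$, so the first sequence majorizes the second. Convexity of $y\mapsto e^{y\omega_0}-1$ gives $\sum_{j\le h}(e^{js\omega_0}-1)\ge\sum_{j\le M-1}(e^{j\omega_0}-1)$. Hence $\omega_r\le s\omega_0$.

The upper bound is approached in \eqref{eq:small}. As $\lambda\to\infty$, we have $\chi\le\lambda^{-2}\to0$ and $h\omega_r\sim\log(1/\chi)$, so the lower bound is approached as well.
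\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
(i) The vector $A^\top b$ is available at iteration $M$. Suppose that a vector $x$ is known at iteration $k\ge M$. The window supplies $r+1$ terms of $\sum_iG_ix$ at once, and the remaining terms arrive by iteration $k+h$. So $J-1$ successive products with $H=A^\top A+\lambda I$ can be completed. These suffice for the Chebyshev iterate with error $P(H)x(\lambda)$, where $P$ has degree $J$, $P(0)=1$, and $|P|\le2\rho^J$ on $[\lambda,1+\lambda]$.

(ii) Let $p=2J$ and $n'=n/p$, which is even. Write $x=(x^1,\dots,x^p)$ with $x^t\in\R^{n'}$. Take independent Haar matrices $S_1,\dots,S_p$ of order $n'$, a unit vector $u$, and a traceless diagonal matrix $C_0$ with entries $\pm1$. The matrices $X_t=S_t^\top C_0S_t$ are orthogonal. Define $A$ and $b$ by
\[
 \|Ax-b\|^2=\big\|\tfrac12S_1x^1-u\big\|^2+\frac14\sum_{t=2}^p\|x^t-X_tx^{t-1}\|^2+\frac{1-\rho}4\|x^p\|^2 .
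\]
The inequality $\|x^t-X_tx^{t-1}\|^2\le2\|x^t\|^2+2\|x^{t-1}\|^2$ shows that $\|A\|\le1$. The vectors $v_t=X_t\cdots X_2S_1^\top u$ have unit norm. Since $\rho+1/\rho=2+4\lambda$, the normal equations are solved by $x^t(\lambda)=2\rho^tv_t$.

Place the rows involving $S_t$ in the block with index congruent to $M+(t-1)h$ modulo $M$. Place the last, deterministic group of rows in any block, and equalize the block sizes with zero rows. Block $M$ is absent before iteration $M$, and every block is absent during the $h$ iterations before it is read.

We regard $S_1,\dots,S_p$ as the blocks in Theorem~\ref{thm:chain}, adding an unused matrix to each window so that none is empty. Each matrix belongs to at most $\nu$ windows. By induction, the word $(1,\dots,t)$ has arrival time $M+(t-1)h$ for $t\le J$, and it is unreachable for $t>J$.

The norm of $x(\lambda)$ is deterministic, and an output of norm greater than $2\|x(\lambda)\|$ already satisfies the claim. So we may assume that $\hat x$ is bounded. Theorem~\ref{thm:chain} then gives $v_t^\top\hat x^t=\oP$ for $t>J$, and
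\[
 \frac{\|\hat x-x(\lambda)\|^2}{\|x(\lambda)\|^2}\ge
 \frac{\sum_{t=J+1}^{2J}\rho^{2t}}{\sum_{t=1}^{2J}\rho^{2t}}-\oP
 =\frac{\rho^{2J}}{1+\rho^{2J}}-\oP .
\]
The last fraction exceeds $\rho^{2J}/2$, which proves the claim.
\end{proof}

\end{document}
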